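# Tight Smoothed Bounds in Parametric Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When the weights of a combinatorial problem depend linearly on a few parameters, the number of distinct optimal solutions governs the cost of solving it for all parameter values. This number can be superpolynomial, but becomes polynomial when the data are randomly perturbed. To our knowledge, its order under Gaussian perturbation was unknown in every dimension $d\ge3$, even for the convex hull of a point set. We show that for any family of sets of at most $K$ out of $n$ items, with $d$ linear objectives and noise level $\sigma$, the expected number of optimal solutions is
$$O_d\Big(K^{d-1}\big(L+\sqrt L/\sigma\big)^{(d-1)/2}\Big),\qquad L=\log(en/K).$$
Top-$K$ selection attains this bound whenever $n/K\ge C_d\max(1,\sigma^{1-d})$. In this range, we thus determine the smoothed complexity of convex hulls and of $K$-sets in every fixed dimension. The proof adapts the sparsify-and-smooth method that Levine, Singla and Feizi introduced to certify saliency maps.

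## 1 Introduction

### 1.1 Motivation

A route, a matching or a shortlist is often scored by a weighted sum of several criteria, with weights that are not known in advance. One then needs every solution that is optimal for some weighting. The same list suffices to maximize any convex function of the criteria.

In the worst case this list is long. Shortest paths with two criteria can require superpolynomially many solutions (Carstensen, 1983). Smoothed analysis (Spielman and Teng, 2004) asks how much of this complexity survives a small random perturbation. Polynomial upper bounds are known (Kelner and Nikolova, 2007; Brunsch and Röglin, 2015). However, even when a solution is a single item, nearly matching bounds for Gaussian noise appear to be known only in the plane (Devillers et al., 2016; Huiberts et al., 2023).

### 1.2 Proposed Approach and Main Contributions

Fix $d\ge2$ and $1\le K\le n$. An adversary chooses a nonempty family $\mathcal F$ of subsets of $[n]$, each of size at most $K$, and centers $a_1,\dots,a_n$ in the unit ball of $\mathbb R^d$. With independent $g_i\sim\mathcal N(0,I_d)$, set
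$$p_i=a_i+\sigma g_i,\qquad P=\operatorname{conv}\Big\{\sum_{i\in S}p_i:\ S\in\mathcal F\Big\}.$$
A direction $\theta$ gives item $i$ the weight $\langle\theta,p_i\rangle$. Almost surely, the vertices of $P$ correspond to the sets that are uniquely optimal in some direction. Our main result is:

**Theorem 2.** *The expected number of faces of $P$ is at most $C_d\,K^{d-1}(L+\sqrt L/\sigma)^{(d-1)/2}$, where $L=\log(en/K)$.*

Thus the size of a solution matters polynomially, while the number of items matters only logarithmically. Section 3 gives matching lower bounds. The table compares Theorem 2 with the earlier bounds known to us, for $\sigma\le1$ and omitting logarithms.

| Problem | Earlier bound | This paper |
|---|---|---|
| Convex hull, $d\ge3$ | $\sigma^{-d}$ vertices (Damerow and Sohler, 2004) | $\sigma^{-(d-1)/2}$ faces |
| Any family, $d=2$ | linear in $n$, in a related noise model (Nikolova et al., 2006) | $K\sigma^{-1/2}$ |
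| Any family, $d\ge3$ | $n^{2(d-1)}\sigma^{-(d-1)}$, through Pareto optima (Brunsch and Röglin, 2015) | $K^{d-1}\sigma^{-(d-1)/2}$ |

Our starting point is the Sparsified SmoothGrad method of Levine, Singla and Feizi (2019), which replaces a score vector by the indicator of its largest entries and averages it over Gaussian noise. Their certificates rest on two facts. Each smoothed coordinate changes at a rate controlled by its own value, and sparsification fixes the sum of these values.

We apply these two facts to an indicator on *tuples* of items. This bounds the probability that several solutions nearly tie for the optimum (Theorem 1). A small facet of $P$ produces near-ties over a large set of directions, so small facets are rare. Large facets are rare because the surface area is bounded. Huiberts et al. (2023) balance length against angle in a similar way for planar convex hulls, and Theorem 2 recovers their bound when $d=2$ and $K=1$.

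Appendix A contains the proofs, and Appendix B reviews related work.

## 2 Smoothing for Parametric Optimization

### 2.1 Notation

We write $r=d-1$. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change between occurrences. For a measurable $h$ with values in $[0,1]$, its smoothed version is
$$\bar h(\mu)=\mathbb E\,h(\mu+\sigma g),\qquad g\sim\mathcal N(0,I).$$
The standard normal cdf is $\Phi$. Sets are identified with their indicator vectors. For $w\in\mathbb R^n$, let $w(S)=\sum_{i\in S}w_i$.

**Definition 2.1.** A set $S\in\mathcal F$ is *$\delta$-optimal* if $w(S)\ge\max_{S'\in\mathcal F}w(S')-\delta$. We say that $w$ has an *$(r,\delta)$-tie* if there are $r+1$ affinely independent $\delta$-optimal sets.

### 2.2 Isolation Bound

**Theorem 1.** *Let $w\sim\mathcal N(\mu,\sigma^2I_n)$, with $\mu$ arbitrary. For every $r\ge1$ and $\delta>0$,*
$$\Pr[w\text{ has an }(r,\delta)\text{-tie}]\le C_r\big(\delta K\sqrt L/\sigma\big)^r .$$

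The case $r=1$ illustrates the method. Let $h_i(w)$ indicate that item $i$ is in the optimal set. By Lemma 1 of Levine et al. (2019), $\Phi^{-1}(\bar h_i)$ is $1/\sigma$-Lipschitz, which gives
$$|\partial_i\bar h_i|\le\sigma^{-1}\,\bar h_i\sqrt{2\log(1/\bar h_i)}.$$
Since $\sum_i\bar h_i\le K$, these derivatives sum to at most $K\sqrt{2L}/\sigma$. In a $(1,\delta)$-tie, moving some $w_i$ by $\pm\delta$ changes $h_i$. To first order in $\delta$, such a tie therefore has probability at most $2\delta K\sqrt{2L}/\sigma$.

### 2.3 Sparsification for Tuples

For $r\ge2$, the items responsible for a tie need not belong to a common solution, so the indicator of the optimal set is no longer enough. We use the following substitute.

**Definition 2.2.** A tuple $I=(i_1,\dots,i_r)$ of distinct items is *salient* at $w$ if, for each $j$, there is a pattern $u\in\{0,1\}^{j-1}$ such that

- the subfamily $\mathcal F_u$ of sets with restriction $u$ to $(i_1,\dots,i_{j-1})$ is nonempty, and
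- $i_j$ belongs to every maximum-weight member of $\mathcal F_u$.

Given $i_1,\dots,i_{j-1}$, there are at most $2^{j-1}K$ choices for $i_j$. Hence, for every $w$,
$$\#\{I:\ I\text{ is salient at }w\}\le 2^{r(r-1)/2}K^r. \tag{2.1}$$
We will show that a tie on $I$ makes $I$ salient throughout a cone of weights. The Gaussian density at the apex of a simplicial cone is an $r$-th derivative of the cone's smoothed indicator, so it is controlled by the probability that $I$ is salient. Inequality (2.1) then lets us sum over $I$.

### 2.4 Complexity Bound

**Theorem 2.** *For every family $\mathcal F$ and all centers in the unit ball, the expected number of faces of $P$ is at most*
$$C\,K^{r}\big(L+\sqrt L/\sigma\big)^{r/2}.$$

Three special cases are of particular interest.

- **Convex hulls.** Singletons give $O\big((\log n+\sqrt{\log n}/\sigma)^{(d-1)/2}\big)$ faces for the hull of $n\ge2$ perturbed points.
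- **$K$-sets.** If $\mathcal F$ consists of all $K$-element sets, the vertices of $P$ are the possible top-$K$ sets, that is, the $K$-element subsets cut off by a hyperplane. For fixed $\sigma$, their expected number is $O(n^{d-1})$ for every $K$. Without noise this bound is false (Tóth, 2001).
- **Graph problems.** In a simple graph on $N$ vertices, paths, spanning trees and matchings have $K\le N$. With edge weights affine in one parameter, the optimal value has $O\big(N(\log N+\sqrt{\log N}/\sigma)^{1/2}\big)$ breakpoints in expectation.

Part of the proof does not need Gaussian noise.

**Corollary 1.** *Suppose instead that the $nd$ coordinates of the $p_i$ are independent, lie in $[-1,1]$, and have densities at most $\phi$. Then $P$ has at most $C(nK\phi)^{r/2}$ faces in expectation.*

Even for $K=n$, this is the square root of the bound $O(n^{2r}\phi^r)$ obtained by counting Pareto optima.

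## 3 Lower Bounds for Top-$K$ Selection and Dense Families

Top-$K$ selection is as complex as any family, provided that there are enough items.

**Theorem 3.** *Let $\mathcal F$ consist of all $K$-element sets, and suppose that $n/K\ge C\max(1,\sigma^{-r})$. There are centers for which the expected number of vertices of $P$ is at least*
$$c\,K^{r}\big(L+\sqrt L/\sigma\big)^{r/2}.$$

When $n/K$ is small, a binary encoding can stand in for the missing items.

**Theorem 4.** *Suppose that $\sigma\le c$ and $C\log^2(1/\sigma)\le K\le n$. There are a family and centers for which the expected number of vertices of $P$ is at least*
$$c\,K^r\sigma^{-r/2}\log^{-3r/2}(1/\sigma).$$

If $\sigma$ is bounded below, Theorem 2 is tight up to a constant for all $n$ and $K$: when $K$ is too large for Theorem 3, decrease it by a constant factor. If $\sigma$ is small and Theorem 3 does not apply, then $L=O(\log(1/\sigma))$, and Theorem 4 matches Theorem 2 up to a power of $\log(1/\sigma)$.

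We do not claim tightness when both $K<C\log^2(1/\sigma)$ and $n/K<C\sigma^{-r}$. There, deterministic bounds can be smaller. For example, a planar hull never has more than $n$ vertices.

## 4 Conclusion

We bounded the smoothed number of optimal solutions of an arbitrary parametric 0/1 problem, with optimal exponents in both the solution size and the noise level. The main tool is an isolation bound obtained by smoothing a sparse indicator on tuples. We have not optimized the dependence on $d$. The bounds concern solutions that are optimal for some linear weighting, and do not extend to all Pareto optima.

## A Proofs

### A.1 Proof of Theorem 1

We begin with a higher-order form of the derivative bound in Section 2.2. It is a version of the standard level-$r$ inequality (see O'Donnell, 2014).

**Lemma 1.** *Let $h:\mathbb R^r\to[0,1]$ be measurable and let $v_1,\dots,v_r$ be unit vectors. For every $\lambda\ge1$,*
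$$|\partial_{v_1}\cdots\partial_{v_r}\bar h(\mu)|\le C\sigma^{-r}\lambda^{r/2}\big(\bar h(\mu)+e^{-\lambda}\big).$$

*Proof.* Differentiating the Gaussian density shows that the derivative equals $\sigma^{-r}\mathbb E[h(\mu+\sigma g)H(g)]$, for a polynomial $H$ with $|H(g)|\le C(1+|g|)^r$. The event $|g|\le2\sqrt\lambda$ contributes at most $C\lambda^{r/2}\bar h(\mu)$ to the expectation. For its complement, use
$$\mathbb E\big[(1+|g|)^r\mathbf 1\{|g|>2\sqrt\lambda\}\big]\le e^{-\lambda}\,\mathbb E\big[(1+|g|)^re^{|g|^2/4}\big]\le Ce^{-\lambda}. \tag{A.1}$$
∎

*Proof of Theorem 1.* Put $\lambda=rL$ and $\eta=\delta/\sigma$. We may assume $\eta\le(2\lambda)^{-1/2}$, since otherwise the claimed bound exceeds one for large $C_r$.

For a tuple $I$ of $r$ distinct items, let $E_I$ be the event that some $r+1$ of the $\delta$-optimal sets have affinely independent restrictions to $I$. A matrix of rank $r$ has an invertible $r\times r$ submatrix, so an $(r,\delta)$-tie implies some $E_I$.

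Fix $I$ and condition on the weights outside $I$. Let $A\subset\mathbb R^r$ be the set of values of $w_I$ for which $E_I$ holds. Let $q_I$ be the conditional probability that $I$ is salient, and let $\gamma$ be the density of $w_I$.

**Step 1: the set $A$ has small volume.** For each pattern $u\in\{0,1\}^r$ that occurs on $I$, let $b_u$ be the largest value of $w(S\setminus I)$ among sets with that pattern. If such a set is $\delta$-optimal at $w_I=z$, then $b_u+\langle u,z\rangle$ is at most the optimum and within $\delta$ of it. Thus each $z\in A$ satisfies
$$|b_{u_j}-b_{u_0}+\langle u_j-u_0,z\rangle|\le\delta,\qquad j=1,\dots,r,$$
for some affinely independent patterns $u_0,\dots,u_r$. The vectors $u_j-u_0$ have a nonzero integer determinant, so these inequalities define a set of volume at most $(2\delta)^r$. There are at most $2^{r(r+1)}$ choices of patterns. Hence
$$\operatorname{vol}(A)\le C\delta^r. \tag{A.2}$$

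**Step 2: a tie gives a cone of salient weights.** Let $z\in A$, and let $v\in\mathbb R^r$ satisfy
$$v_j>\delta+\sum_{l>j}v_l,\qquad j=1,\dots,r. \tag{A.3}$$
All $v_j$ are then positive. We claim that $I$ is salient at $w_I=z+v$.

Fix $j$. The restrictions of the $\delta$-optimal sets at $z$ affinely span $\mathbb R^r$, so one of these sets, $S$, contains $i_j$. Let $u$ be its pattern on $(i_1,\dots,i_{j-1})$, and take any $S'\in\mathcal F_u$ with $i_j\notin S'$. At $z$ we have $w(S)-w(S')\ge-\delta$. Adding $v$ increases this difference by at least $v_j-\sum_{l>j}v_l>\delta$. So $S'$ is not of maximum weight in $\mathcal F_u$ at $z+v$, which proves the claim.

**Step 3: the density on $A$ is small.** Let $M$ be the inverse of the triangular map $v\mapsto(v_j-\sum_{l>j}v_l)_j$. It depends only on $r$ and has determinant one. Put $m=M(1,\dots,1)^\top$. The solutions of (A.3) form the set $\delta m+M(0,\infty)^r$.

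For $z\in A$, let $h$ be the indicator of $z+\delta m+M(0,\infty)^r$. Step 2 gives $\bar h(\mu_I)\le q_I$. Moreover,
$$\bar h(\mu_I+Ms)=\int_{t_j>-s_j\ \forall j}\gamma(z+\delta m+Mt)\,dt .$$
Differentiating once in each $s_j$ at $s=0$ gives $\gamma(z+\delta m)$. By Lemma 1,
$$\gamma(z+\delta m)\le C\sigma^{-r}\lambda^{r/2}(q_I+e^{-\lambda}).$$
If $|z-\mu_I|\le\sigma/\eta$, then $\gamma(z)\le e^{|m|+|m|^2/2}\,\gamma(z+\delta m)$. Otherwise $\gamma(z)\le\sigma^{-r}e^{-1/(2\eta^2)}\le\sigma^{-r}e^{-\lambda}$. In both cases,
$$\gamma(z)\le C\sigma^{-r}\lambda^{r/2}(q_I+e^{-\lambda}). \tag{A.4}$$

**Step 4: summing over tuples.** Multiply (A.2) by (A.4) and average over the weights outside $I$:
$$\Pr[E_I]\le C\eta^r\lambda^{r/2}\big(\Pr[I\text{ is salient}]+e^{-\lambda}\big).$$
By (2.1), the probabilities on the right sum to at most $CK^r$. The remaining terms sum to at most $n^re^{-\lambda}=(K/e)^r$. Therefore $\sum_I\Pr[E_I]\le C(\eta K\sqrt L)^r$. ∎

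### A.2 Proof of Theorem 2

The next lemma is deterministic. For a subset of the unit sphere, $|\cdot|$ denotes surface measure.

**Lemma 2.** *Let $Y\subset\mathbb R^d$ be finite, and suppose that $Q=\operatorname{conv}Y$ is full-dimensional with $N$ facets. Let $\Theta_\delta$ be the set of unit vectors $\theta$ for which $r+1$ affinely independent points of $Y$ come within $\delta$ of maximizing $\langle\theta,\cdot\rangle$. Then*
$$N^2\le C\operatorname{area}(\partial Q)\,\liminf_{\delta\to0}\delta^{-r}|\Theta_\delta| .$$

*Proof.* Let $F$ be a facet with outer unit normal $\theta_F$. Choose a simplex of maximum volume in $F$, with vertices $y_0,\dots,y_r$. Write any $y\in F$ as $y_0+\sum_j\alpha_j(y_j-y_0)$. Replacing $y_j$ by $y$ multiplies the volume by $|\alpha_j|$, so $|\alpha_j|\le1$.

Define
$$W_F=\Big\{u\perp\theta_F:\ |\langle u,y_j-y_0\rangle|\le\tfrac1{2r}\text{ for all }j\Big\}.$$
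For $u\in W_F$, the function $\langle u,\cdot\rangle$ varies by at most one on $F$. Also,
$$\operatorname{vol}_r(W_F)=\frac{r^{-r}}{r!\operatorname{vol}_r(\operatorname{conv}\{y_0,\dots,y_r\})}\ge\frac{c}{\operatorname{vol}_r(F)}.$$

Consider the unit vectors in the directions $\theta_F+\delta u$ with $u\in W_F$. For small $\delta$, each attains its maximum over $Q$ on $F$ and varies by at most $\delta$ on $F$. Each therefore lies in $\Theta_\delta$. These vectors form a set of measure $(1+o(1))\delta^r\operatorname{vol}_r(W_F)$, and the sets for different facets are disjoint for small $\delta$. Hence
$$\liminf_{\delta\to0}\delta^{-r}|\Theta_\delta|\ge c\sum_F\frac1{\operatorname{vol}_r(F)}.$$
The lemma follows from the Cauchy–Schwarz inequality $N^2\le\sum_F\operatorname{vol}_r(F)\cdot\sum_F1/\operatorname{vol}_r(F)$. ∎

*Proof of Theorem 2.* **Reduction to facets.** An affine subspace of dimension $k$ projects injectively onto some $k$ coordinates, so it contains at most $2^k$ points of $\{0,1\}^n$. If $\mathcal F$ has affine dimension at most $r$, then $|\mathcal F|\le2^r$ and the theorem is trivial.

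Otherwise, take any $d+1$ affinely independent members of $\mathcal F$. The $d$ differences from the image of the first to the images of the others have a nondegenerate joint Gaussian law. They are therefore linearly independent almost surely. It follows that, almost surely, $P$ is full-dimensional and the members mapped into any one facet have affine dimension at most $r$. Each facet then has at most $2^r$ vertices, and so at most $C$ faces. It suffices to bound the expected number $N$ of facets.

**Ties.** For a fixed unit vector $\theta$, the weights $\langle\theta,p_i\rangle$ are independent Gaussians of variance $\sigma^2$. If $\theta\in\Theta_\delta$, they have an $(r,\delta)$-tie. Theorem 1, Fubini's theorem and Fatou's lemma give
$$\mathbb E\liminf_{\delta\to0}\delta^{-r}|\Theta_\delta|\le C(K\sqrt L/\sigma)^r. \tag{A.5}$$

**Surface area.** For $|S|\le K$, Jensen's inequality gives
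$$\Big(\frac1K\sum_{i\in S}|g_i|\Big)^r\le\frac1K\sum_{i\in S}|g_i|^r\le(2\sqrt L)^r+\frac1K\sum_{i=1}^n|g_i|^r\mathbf 1\{|g_i|>2\sqrt L\}.$$
The right side does not depend on $S$. By the estimate (A.1) in dimension $d$, its mean is at most $CL^{r/2}+C(n/K)e^{-L}\le CL^{r/2}$.

The polytope $P$ lies in the ball of radius $K+\sigma\max_S\sum_{i\in S}|g_i|$. Surface area is monotone under inclusion of convex bodies, so
$$\mathbb E\operatorname{area}(\partial P)\le CK^r(1+\sigma\sqrt L)^r. \tag{A.6}$$

By Lemma 2 and Cauchy–Schwarz, $\mathbb EN$ is at most $C$ times the geometric mean of (A.5) and (A.6). This is $CK^r(L+\sqrt L/\sigma)^{r/2}$. ∎

*Proof of Corollary 1.* The reduction to facets holds for any absolutely continuous law. A unit vector $\theta$ has a coordinate of absolute value at least $d^{-1/2}$, so the independent weights $\langle\theta,p_i\rangle$ have densities at most $\sqrt d\,\phi$. By (A.2), an $(r,\delta)$-tie has probability at most $C(n\phi\delta)^r$. The surface area is at most $CK^r$. Apply Lemma 2 as above. ∎

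### A.3 Proof of Theorem 3

Draw the centers independently and uniformly from the unit sphere. It suffices to prove the bound on average over this choice. The points $p_i$ are now i.i.d. and rotation invariant. Write $p_i=(X_i,Y_i)\in\mathbb R^r\times\mathbb R$ and $G(t)=\Pr[Y_1>t]$, and set
$$R=1+\sigma\sqrt L,\qquad \varepsilon=\frac{\sigma}{\sqrt L},\qquad \ell=\sqrt{R\varepsilon},$$
$$t_-=1+\tfrac14\sigma\sqrt L,\qquad t_+=1+3\sigma\sqrt L .$$
Note that $(\ell/\varepsilon)^2=L+\sqrt L/\sigma$, that $\ell\le R$, and that $R/4\le t_-\le R$.

**Lemma 3.**

(a) *For $t\ge t_-$ and $s\ge0$, we have $G(t+s)\le e^{-s/(16\varepsilon)}G(t)$.*

(b) *Given $Y_1=t\in[t_-,t_+]$, the density of $X_1$ is at least $c\ell^{-r}$ on $\{|x|\le2\ell\}$.*

*Proof.* Let $f(\rho)$ be the density of $p_1$ at a point of norm $\rho$. Condition on $p_1$ being such a point, and let $U=\langle a_1,p_1\rangle/\rho$. Differentiating under the integral gives
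$$-f'(\rho)/f(\rho)=(\rho-\mathbb EU)/\sigma^2.$$

With $\kappa=\rho/\sigma^2$, the density of $U$ is proportional to $e^{\kappa u}(1-u^2)^{(d-3)/2}$. The derivative of $e^{\kappa u}(1-u^2)^{r/2}$ integrates to zero over $[-1,1]$, so $\kappa\,\mathbb E(1-U^2)=r\,\mathbb EU\le r$. Since $x(1-\tanh x)\le1$ for $x\ge0$,
$$1\ge\mathbb EU=\mathbb E\big[|U|\tanh(\kappa|U|)\big]\ge\mathbb EU^2-1/\kappa\ge1-d/\kappa .$$
Thus $\Lambda(\rho)=-f'(\rho)/(\rho f(\rho))$ satisfies
$$\frac{\rho-1}{\rho\sigma^2}\le\Lambda(\rho)\le\frac{\rho-1}{\rho\sigma^2}+\frac d{\rho^2}.$$
In particular, $\Lambda\ge1/(4\ell^2)$ on $[t_-,\infty)$, and $\Lambda\le C/\ell^2$ on $[t_-,1+11\sigma\sqrt L]$.

For $t\ge t_-$, the logarithmic derivative of $f(\sqrt{t^2+|x|^2})$ in $t$ is $-t\Lambda\le-1/(16\varepsilon)$. Integrating proves (a).

For (b), observe that $\log f$ has derivative $-\Lambda$ with respect to $\rho^2/2$. Therefore
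$$f\big(\sqrt{t^2+|x|^2}\big)\le f(t)\,e^{-|x|^2/(8\ell^2)},$$
and the density of $Y_1$ at $t$ is at most $C\ell^rf(t)$. If $|x|\le2\ell$, then $\sqrt{t^2+|x|^2}\le t+8\varepsilon\le1+11\sigma\sqrt L$. The upper bound on $\Lambda$ then gives $f(\sqrt{t^2+|x|^2})\ge cf(t)$. Dividing the two estimates proves (b). ∎

*Proof of Theorem 3.* **The heights near rank $K$ are close together.** The last coordinate of a center exceeds $1-\sigma$ with probability at least $c\min(1,\sigma)^{r/2}\ge c(K/n)^{1/2}$. A standard Gaussian exceeds $1+\sqrt L/4$ with probability at least $ce^{-L/8}$. Hence, if the constant in the hypothesis is large enough,
$$nG(t_-)\ge cK(n/K)^{3/8}\ge10(K+2r).$$
Also $nG(t_+)\le ne^{-9L/2}\le K/10$.

Relabel the points so that $Y_1>\dots>Y_n$. By Chebyshev's and Markov's inequalities respectively, each of the events $Y_{K+2r}\ge t_-$ and $Y_K\le t_+$ has probability at least $0.9$.

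The values $Z_i=-\log G(Y_i)$ are the decreasing order statistics of $n$ standard exponentials. So $\mathbb E(Z_k-Z_{k+1})=1/k$, and $Z_K-Z_{K+2r}\le20r/K$ with probability at least $0.9$. By Lemma 3(a), with probability at least $0.7$,
$$t_-\le Y_{K+2r}<Y_K\le t_+\quad\text{and}\quad Y_K-Y_{K+2r}\le C\varepsilon/K. \tag{A.7}$$

**The next $2r$ points surround point $K$.** Given the heights, the $X_i$ are independent. Let $s_1,\dots,s_{2r}$ list the vectors $\pm e_1,\dots,\pm e_r$. Given any heights satisfying (A.7), Lemma 3(b) shows that with probability at least $c$,
$$|X_K|\le\frac{\ell}{4\sqrt r}\quad\text{and}\quad|X_{K+j}-\ell s_j|\le\frac{\ell}{4\sqrt r}\quad\text{for all }j\le2r. \tag{A.8}$$

**The top-$K$ set is optimal in few directions.** Assume (A.7) and (A.8). Suppose that $\{1,\dots,K\}$ is optimal in the unit direction $(u,\beta)\in\mathbb R^r\times\mathbb R$. Choose $j$ with $\langle u,s_j\rangle\ge|u|/\sqrt r$. Exchanging item $K$ for item $K+j$ cannot increase the weight, so
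$$\frac{\ell|u|}{2\sqrt r}\le\langle u,X_{K+j}-X_K\rangle\le\beta\,(Y_K-Y_{K+j}).$$
This forces $\beta>0$ and $|u|/\beta\le C\varepsilon/(K\ell)$.

Let $D(\theta)$ be the set of unit directions that share an optimal vertex with $\theta$. We have shown that $|D(e_d)|\le C(\varepsilon/(K\ell))^r$ with probability at least $c$. The number of vertices of $P$ equals $\int d\theta/|D(\theta)|$. By rotation invariance, its expectation is at least $c(K\ell/\varepsilon)^r$, as required. ∎

### A.4 Proof of Theorem 4

**One block.** Let $b=\lceil\log_2(1/\sigma)\rceil$. A block has $B=2db$ items, with centers $\pm2^{-l}e_j$ for $1\le l\le b$ and $1\le j\le d$. Every unit vector is within $\sqrt d\,\sigma$ of a subset sum of these centers. Declare a subset of the block feasible if its sum is within $\sqrt d\,\sigma$ of the unit sphere.

Put $\eta=3\sqrt d\,B\sigma$ and $s=8\sqrt\eta$. For small $\sigma$, we have $\eta\le1$ and $2s\le\pi$. With probability at least $1/2$, the noise in the block satisfies $\sum_i|g_i|\le2B\sqrt d$.

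On this event, any perturbed feasible sum $y$ that is optimal in a unit direction $\theta$ has $|y|\le1+\eta$ and $\langle y,\theta\rangle\ge1-\eta$. Hence $|y-\theta|^2\le5\eta$. Two directions at angle $s$ or more therefore have different optima.

Apply a uniformly random orthogonal map to the centers of the block. The probability that two given directions have different optima then depends only on their angle $\alpha$. Call it $\nu(\alpha)$. We have $\nu(\alpha)\ge1/2$ for $\alpha\ge s$. A union bound along a great circle gives $\nu(j\alpha)\le j\nu(\alpha)$ whenever $j\alpha\le\pi$. Taking $j=\lceil s/\alpha\rceil$ for $\alpha<s$, we obtain
$$\nu(\alpha)\ge\tfrac14\min(1,\alpha/s).$$

**Many blocks.** Take $k=\lfloor K/B\rfloor$ disjoint blocks with independent orthogonal maps. Let $\mathcal F$ consist of the unions of one feasible subset from each block, and leave the remaining items unused. The optimum in any direction is found block by block.

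The angle between two independent uniform directions has density at most $C\alpha^{r-1}$. So the probability that they have the same optimum is at most
$$e^{-k/4}+C\int_0^\infty e^{-k\alpha/(4s)}\alpha^{r-1}\,d\alpha\le C(s/k)^r.$$
For the last step, the hypothesis on $K$ gives $k\ge4r\log(1/\sigma)$. Thus $e^{-k/8}\le\sigma^{r/2}\le s^r$, and also $e^{-k/8}\le Ck^{-r}$.

If $P$ has $V$ vertices, the same probability conditional on $P$ is at least $1/V$. By Jensen's inequality,
$$\mathbb EV\ge c(k/s)^r\ge cK^r\sigma^{-r/2}B^{-3r/2}.$$
Some fixed choice of the orthogonal maps achieves at least this expectation. ∎

## B Related Works

**Smoothing.** Levine et al. (2019) prove that $\Phi^{-1}(\bar h)$ is Lipschitz for any $h$ with values in $[0,1]$, as do Salman et al. (2019) independently. Their rank certificate combines this with the fixed total mass of a sparsified indicator. Theorem 1 uses the same combination, with higher derivatives and salient tuples.

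**Isolation.** Isolation lemmas originate with Mulmuley et al. (1987). Beier and Vöcking (2006) bound the gap between the two best solutions under bounded densities, and Röglin and Teng (2009) treat several near-optimal solutions. Step 1 in the proof of Theorem 1 follows their method of fixing all but a few weights. Those arguments pay a power of $n$, which Steps 2–4 replace by a power of $K\sqrt L$.

**Parametric and multiobjective optimization.** Kelner and Spielman (2006) count the edges of a random planar projection by comparing edge lengths with the perimeter. Nikolova et al. (2006) apply this approach to path polytopes, and Kelner and Nikolova (2007) give polynomial bounds for projections of integral polytopes onto perturbed subspaces of fixed dimension. Röglin and Teng (2009), Moitra and O'Donnell (2012), and Brunsch and Röglin (2015) bound the number of Pareto optima. Their model allows one unperturbed objective, and they count more solutions than we do. Their bounds apply to the vertices of $P$, since each vertex is Pareto optimal for some choice of signs of the objectives.

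**Convex hulls and $K$-sets.** Raynaud (1970) found the order $(\log n)^{(d-1)/2}$ for the hull of a Gaussian sample, which is our case $K=1$, $\sigma\to\infty$. Bárány and Steiger (1994) study $K$-sets of identically distributed points. For adversarial centers, Damerow and Sohler (2004) bound the number of extreme points in any dimension. Devillers et al. (2016) treat noise uniform in a ball in any dimension, and Gaussian noise in the plane. Huiberts et al. (2023) nearly match the planar Gaussian lower bound of that paper. Theirs is the closest earlier result to Theorem 2.
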